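# Optimal Gram Rank Bounds on Mixed Level Orthogonal Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rao bound on the number of rows of an orthogonal array of strength $t$ comes from the rank of a Gram matrix. We determine the most that this argument can give, for all alphabet sizes and all strengths. Let $M$ be a positive semidefinite matrix whose entries are sums of functions of at most $t$ factors. We prove that the rank of the mean of $M$ is at most $R^*$ times the mean of its rank, where $R^*$ is explicit and best possible. Likewise, over any field, $R^*$ is the largest dimension of a space of functions whose pairwise products have degree at most $t$. This extends the diametric theorems of Kleitman, Ahlswede–Khachatrian and Frankl–Tokushige from sets of characters to arbitrary linear spaces. The proof runs Gaussian elimination outward from a random center, and then solves an extremal problem for subspace valued set functions. For a fixed set of alphabets we compute the exponential growth rate of $R^*$, and the relative strength above which it exceeds that of the Rao bound.

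## 1. Introduction

An orthogonal array (OA) of strength $t$ is a list of experimental runs in which any $t$ factors take all combinations of their levels equally often. Runs are costly, so one wants to know how few are needed. The classical lower bound is due to Rao [16]; see [7] for mixed levels. Özbudak and Sezer [14] wrote the mixed level bound as an expectation over a random walk. They computed it recursively and found its growth rate from a control problem. They also showed how far it lies below the Gilbert–Varshamov bound.

The proof of the Rao bound involves a choice. One takes a space $A$ of functions of the factors whose pairwise products have degree at most $t$. The array preserves inner products on $A$, so it has at least $\dim A$ rows. Rao's choice is the space of functions of degree at most $t/2$. Nothing forces the members of $A$ to have low degree, to be spanned by characters, or even to be scalar valued. We ask: *what is the best bound that any such choice can give?*

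Theorem 2.2 answers this exactly. The optimal choice leaves the $t-2r$ factors with the largest alphabets unrestricted, and applies Rao's choice with strength $2r$ to the others, for a suitable $r$. That this gives a valid bound is elementary. Our result is that no other space, and no positive semidefinite matrix of any size or rank, does better. In particular, the Rao bound is optimal in this sense for all two level arrays. The theorem concerns this method only. Divisibility and linear programming [4] can give larger bounds, and we do not treat indefinite matrices.

If $A$ is spanned by characters, the condition on $A$ says that these characters form a set of Hamming diameter at most $t$. The largest such sets were found by Kleitman [10] for two levels, and by Ahlswede and Khachatrian [2] and Frankl and Tokushige [6] for any common number of levels. Unequal alphabets and weights are studied in [15, 21], mainly where $r=0$ is optimal, and [21] points toward a general version for unequal weights. Other extremal theorems have linear analogues, for example in the exterior algebra [18, 20] and for products of codes [13]. We know of no linear version of the diametric theorem. The usual passage to leading monomials does not give one, because leading monomials do not multiply on a finite grid.

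Our main step, Proposition 3.2, replaces that passage. We eliminate in order of distance from a center, fix one point, and let the *center* vary. The centers for which this point is a pivot satisfy an intersection condition. For vector valued functions the result is a family of subspaces with prescribed orthogonality relations, which is a projective packing in the sense of [17]. Projective packings of a graph can be larger than its independent sets, and Theorem 4.1 shows that here they are not. For two levels this also follows from the spectral proof of Kleitman's theorem [8] together with [19]. For general alphabets we adapt the generating set and pushing–pulling methods of Ahlswede and Khachatrian [1, 3], in the weighted form given by Filmus [5].

Section 2 gives the definitions and the main theorem. Section 3 reduces the theorem to an optimization problem, and Section 4 solves that problem. Section 5 computes the growth rate, and Section 6 treats examples, including those of [14].

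## 2. Definitions and Bounds

Fix alphabet sizes $2\le s_1\le\dots\le s_n$, one for each column, and a strength $0\le t<n$. Put
$$X=\mathbb Z_{s_1}\times\dots\times\mathbb Z_{s_n},\qquad x_i=s_i-1,\qquad d=n-t .$$
A function on $X$ has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ coordinates. An OA of strength $t$ with $N$ rows is a list of $N$ points of $X$ on which every such real function has the same mean as on $X$. Throughout, $Y$ is a uniform random point of $X$.

Write $[\ell]=\{1,\dots,\ell\}$ and $x^S=\prod_{i\in S}x_i$. Let $e_j(\ell)$ be the $j$th elementary symmetric polynomial of $x_1,\dots,x_\ell$. For $0\le r\le t/2$ define
$$\mathcal B_r=\{S\subseteq[n]:|S\cap[d+2r]|\le r\},$$
$$R_r=\sum_{S\in\mathcal B_r}x^S=\Big(\prod_{i>d+2r}s_i\Big)\sum_{j=0}^r e_j(d+2r),\qquad R^*=\max_{0\le r\le t/2}R_r .$$
The Rao bound, with its usual refinement for odd $t$, is $N\ge R_{\lfloor t/2\rfloor}$. The general form of its proof is the following.

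**Proposition 2.1.** *Let $M(y)$, $y\in X$, be a matrix whose entries have degree at most $t$. If an OA of strength $t$ has $N$ rows, then*
$$\operatorname{rank}\mathbb E[M(Y)]\le N\,\mathbb E[\operatorname{rank}M(Y)].$$

*Proof.* Let $z_1,\dots,z_N$ be the rows. For every $y$ we have $\mathbb E[M(Y)]=N^{-1}\sum_pM(z_p+y)$. Use the subadditivity of rank and average over $y$. ∎

Our main theorem identifies the best bound of this form that comes from a Gram matrix.

**Theorem 2.2.**

*(i) Let $M(y)$, $y\in X$, be positive semidefinite complex matrices whose entries have degree at most $t$. Then*
$$\operatorname{rank}\mathbb E[M(Y)]\le R^*\,\mathbb E[\operatorname{rank}M(Y)].$$

*(ii) Let $\mathbb F$ be any field. Let $A\subseteq\mathbb F^X$ be a linear space such that $fg$ has degree at most $t$ for all $f,g\in A$. Then $\dim A\le R^*$.*

*Both bounds are attained, the first by a matrix of rank one at every point.*

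To attain the bounds, choose $r$ with $R_r=R^*$ and consider the functions
$$\prod_{i\in S}1_{\{y_i=a_i\}},\qquad S\in\mathcal B_r,\quad a_i\ne0 .$$
These $R_r$ functions are linearly independent and include the constant $1$. Two members of $\mathcal B_r$ have a union of size at most $t$, so the span of the functions attains (ii). If $\psi$ is the vector of these functions, then $M=\psi\psi^{T}$ attains (i).

**Remark 1.** There are optimizers of other kinds. For $t=1$ and $y\in\{\pm1\}^2$, the matrix
$$\begin{pmatrix}\sqrt2+y_1&y_2\\ y_2&\sqrt2-y_1\end{pmatrix}$$
has rank one at every point, and its mean has rank $2=R^*$. Its range depends on both factors, whereas $\psi$ above depends on only one.

**Remark 2.** For $\mathbb F=\mathbb F_2$ and $s_i=2$, part (ii) gives the largest dimension of a binary linear code whose Schur square lies in the Reed–Muller code $RM(t,n)$.

## 3. Representation by Systems of Subspaces

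Let $H$ be a finite dimensional complex inner product space.

**Definition 3.1.** Sets $S,T\subseteq[n]$ *clash* if $|[n]\setminus(S\cup T)|<d$. A *system* on $[n]$ assigns a subspace $L(S)\subseteq H$ to every $S\subseteq[n]$, so that $L(S)\perp L(T)$ whenever $S$ and $T$ clash. This includes the case $S=T$, where it forces $L(S)=0$. The *weight* of the system is
$$w(L)=\sum_S x^S\dim L(S).$$

**Proposition 3.2.** *Let $A$ be a linear space of functions $X\to H$ such that $y\mapsto\langle f(y),g(y)\rangle$ has degree at most $t$ for all $f,g\in A$. Then for each $y\in X$ there is a system $L_y$ in the space $H_y=\{f(y):f\in A\}$, such that*
$$\dim A\le\mathbb E[w(L_Y)].$$

*Proof.* Let $\Delta(y,c)=\{i:y_i\ne c_i\}$ and $D(y,c)=\sum_{i\in\Delta(y,c)}2^i$. Define
$$L_{y,c}=\{f(y): f\in A,\ f(z)=0\text{ whenever }D(z,c)<D(y,c)\},$$
$$L_y(S)=\sum_{c:\ \Delta(y,c)=S}L_{y,c}.$$

Fix $c$ and list $X$ in nondecreasing order of $D(\cdot,c)$. Impose the conditions $f(y)=0$ on $A$ one at a time in this order. The condition at $y$ lowers the dimension by at most $\dim L_{y,c}$. Hence $\dim A\le\sum_y\dim L_{y,c}$. Given $y$, exactly $x^S$ centers $c$ have $\Delta(y,c)=S$. Averaging over $c$ therefore gives the stated inequality.

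It remains to show that $L_y$ is a system. Suppose that $S=\Delta(y,c)$ and $T=\Delta(y,c')$ clash, so that $|S\cup T|>t$. Let $f$ and $g$ be as in the definitions of $L_{y,c}$ and $L_{y,c'}$. For $Z\subseteq S\cup T$, obtain $y^Z$ from $y$ by changing $y_i$ to $c_i$ for $i\in Z\cap S$, and to $c'_i$ for $i\in Z\setminus S$. Put
$$\delta_Z=\sum_{i\in Z\setminus S}2^i-\sum_{i\in Z\cap S}2^i .$$
Then
$$D(y^Z,c)-D(y,c)=\delta_Z,\qquad D(y^Z,c')-D(y,c')\le-\delta_Z .$$
If $Z\neq\emptyset$ then $\delta_Z\ne0$, so $f(y^Z)=0$ or $g(y^Z)=0$.

A function of degree at most $t$ has alternating sum zero over any subcube of dimension greater than $t$. Therefore
$$0=\sum_{Z\subseteq S\cup T}(-1)^{|Z|}\langle f(y^Z),g(y^Z)\rangle=\langle f(y),g(y)\rangle .$$
Thus $L_{y,c}\perp L_{y,c'}$, and so $L_y(S)\perp L_y(T)$. ∎

**Remark 3.** The proof applies unchanged when $H$ is a field $\mathbb F$ and $\langle a,b\rangle=ab$. It then shows that the family $\{S:L_y(S)\ne0\}$ contains no clashing pair. Such a family is the same thing as a system in $\mathbb C$.

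## 4. Solution of the Optimization Problem

In this section $d\ge1$ is fixed and $1\le x_1\le x_2\le\cdots$ are real numbers. We define $w$ and $R^*$ by the formulas above, with $s_i=1+x_i$.

**Theorem 4.1.** *Every system on $[n]$ in $H$ satisfies $w(L)\le R^*\dim H$.*

It is convenient to normalize. Put
$$\nu(L)=w(L)\Big/\prod_{i\le n}(1+x_i).$$
This is the mean of $\dim L(S)$ when each $i$ belongs to $S$ independently with probability $x_i/(1+x_i)$. Let $\nu_r$ be the probability that $|S\cap[d+2r]|\le r$. A system on $[n]$ extends to any larger ground set by $S\mapsto L(S\cap[n])$, with the same $d$ and the same $\nu$.

Define
$$Q_j=e_{j+1}(d+2j)/e_j(d+2j).$$
Let $\ell=d+2j$. A set in $\mathcal B_{j+1}\setminus\mathcal B_j$ has $j+1$ elements in $[\ell]$ and contains neither of $\ell+1,\ell+2$. A set in $\mathcal B_j\setminus\mathcal B_{j+1}$ has $j$ elements in $[\ell]$ and contains both. Hence
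$$\nu_{j+1}-\nu_j\quad\text{has the sign of}\quad Q_j-x_{\ell+1}x_{\ell+2}.\tag{1}$$

### 4.1. Inequalities for symmetric polynomials

Fix $\ell$ and write $E_j=e_j(\ell)$. Choose a $j$-subset $C$ of $[\ell]$ with probability $x^C/E_j$, and let $\pi_i(j)$ be the probability that $i\in C$. Newton's inequalities for the variables other than $x_i$ show that $\pi_i(j)$ is nondecreasing in $j$. Counting pairs $(C,i)$ with $i\notin C$ gives
$$\Gamma_j:=\frac{(j+1)E_{j+1}}{E_j}=\sum_{i\le\ell}x_i\,(1-\pi_i(j)).\tag{2}$$
Since $\sum_i\pi_i(j)=j$, it follows that
$$x_1(\ell-j)\le\Gamma_j\le x_\ell(\ell-j),\qquad 1\le\Gamma_{j-1}-\Gamma_j\le x_\ell ,\tag{3}$$
for $0\le j\le\ell$ and $1\le j\le \ell$ respectively.

**Lemma 4.2.** *Let $Z=\max(Q_j,\ x_{d+2j+1}x_{d+2j+2})$. If $Z>1$, then $Q_{j+1}<Z$.*

*Proof.* Put $\ell=d+2j$, $a=x_{\ell+1}$, $b=x_{\ell+2}$ and $Q=Q_j$. Then
$$Q_{j+1}=\frac{E_{j+2}+(a+b)E_{j+1}+abE_j}{E_{j+1}+(a+b)E_j+abE_{j-1}}.$$
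From (3) and $x_\ell\le Z$ we obtain
$$Q\ge1,\qquad\frac{E_{j+2}}{E_{j+1}}\le Q-\frac{Q+1}{j+2},\qquad\frac{E_{j-1}}{E_j}\ge\frac{j}{(j+2)Z}.$$
Subtract $Z$ times the denominator from the numerator and divide by $E_j$. As $ab\le Z$, the result is at most
$$\frac{2Z-Q(Q+1)}{j+2}-(Z-Q)(Q+a+b)=-\frac{Q(Q-1)}{j+2}-(Z-Q)\Big(Q+a+b-\frac2{j+2}\Big).$$
This is negative unless $Z=Q=1$. ∎

**Lemma 4.3.** *Let $d\ge2$, $\ell=d+2r$, $x=x_\ell$ and $P_j=\pi_\ell(j)$. Suppose that $x\le\ell$ and $Q_r<x^2$. Then*
$$xP_{2r+1-u}+P_u>1\qquad(0\le u\le r),$$
*except possibly when $d=2$, $u=0$ and $r\ge1$.*

*Proof.* Primes refer to the variables $x_1,\dots,x_{\ell-1}$. We have $xP_{r+1}=x^2E'_r/E_{r+1}$ and $1-P_r=E'_r/E_r$. The case $u=r$ is therefore the hypothesis $Q_r<x^2$.

For $1\le j\le\ell-1$,
$$P_j=\frac{jx}{jx+\Gamma'_{j-1}}=\frac{\kappa_jj}{\ell+(\kappa_j-1)j},\qquad\kappa_j=\frac{x(\ell-j)}{\Gamma'_{j-1}}.\tag{4}$$
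By (3), $P_j/j$ is nonincreasing and $1\le\kappa_j\le x$. By Newton's inequalities, $\kappa_j$ is nondecreasing.

Write $\kappa_{r+1}=1+a$ and $u=r-\delta$, where $1\le\delta\le r$. These facts give
$$P_{r+1+\delta}-P_{r+1}\ge\frac{(1+a)\ell\delta}{(\ell+a(r+1))(\ell+a(r+1+\delta))},\qquad P_r-P_{r-\delta}\le\frac{\delta P_r}{r}\le\frac{(1+a)\delta}{\ell+ar}.$$
Since $x\ge1+a$, the claim follows from the case $u=r$ provided that the following quantity is nonnegative:
$$\begin{aligned}&(1+a)\ell(\ell+ar)-(\ell+a(r+1))(\ell+a(r+1+\delta))\\&\qquad=a\ell(\ell-r-2-\delta)+a^2\big(\ell r-(r+1)(r+1+\delta)\big).\end{aligned}$$
If $\delta\le r-1$, both terms are nonnegative because $\ell\ge2r+2$. If $\delta=r$ and $d\ge3$, the sum is at least $a\ell-a^2\ge0$. ∎

### 4.2. Structure of an optimal system

Assume in this subsection that $x_1>1$, $H\ne0$ and $n\ge d$. The weight takes finitely many values, so systems of maximum weight exist. Replacing each $L(S)$ by $\sum_{T\supseteq S}L(T)$ gives a system. Hence every optimal system is *monotone*: $L(S)\supseteq L(T)$ whenever $S\subseteq T$.

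Among the optimal systems, fix one that maximizes $\sum_S\big(\sum_{i\in S}i\big)\dim L(S)$. We claim that it is *shifted*:
$$L(S+i)\subseteq L(S+j)\qquad\text{for }i<j\text{ and }i,j\notin S.$$
To see this, fix $i<j$. For all such $S$, replace $L(S+i)$ and $L(S+j)$ by their intersection and their sum, respectively. The result is a system, for the following reasons.

- A set containing both or neither of $i,j$ clashes with $S+i$ exactly when it clashes with $S+j$.
- If $S+i$ clashes with $T+i$, or $S+j$ with $T+j$, then all four pairs of this form clash.
- If $S+i$ clashes with $T+j$, then $S+j$ clashes with $T+i$. Hence $L(S+i)\cap L(S+j)$ is orthogonal to $L(T+i)+L(T+j)$.

The sum of the two dimensions is unchanged, so the weight does not decrease. The second objective increases unless nothing changes. This proves the claim.

We have $L(\emptyset)\ne0=L([n])$. Let $m$ be the largest index on which $L$ depends. Then $L$ restricts to an optimal system on $[m]$, and $m\ge d$. For $C\subseteq[m-1]$ put
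$$g(C)=x^C\big(\dim L(C)-\dim L(C+m)\big).$$
This function is nonnegative and not identically zero. We extend it additively to families of sets. Call $C,C'\subseteq[m-1]$ *opposite* if they are disjoint and $|C|+|C'|=m-d$.

**Lemma 4.4.** *Let $\mathcal I$ contain no two opposite sets, equal or distinct. Let $\mathcal N$ consist of the sets opposite to some member of $\mathcal I$. Then*
$$x_m\,g(\mathcal I)\le g(\mathcal N).\tag{5}$$
*Moreover, $m=d+2h$ for an integer $h\ge0$, the function $g$ is supported on sets of size $h$, and*
$$x_mh\le d+h-1.\tag{6}$$

*Proof.* Work on $[m]$. Put $L'(C+m)=L(C)$ for $C\in\mathcal I$ and $L'(C)=L(C+m)$ for $C\in\mathcal N$. Leave all other values unchanged. The weight changes by $x_mg(\mathcal I)-g(\mathcal N)$, so (5) follows if $L'$ is a system.

Only the enlarged spaces need checking. Let $C\in\mathcal I$, let $B$ clash with $C+m$, and put $B_0=B\setminus\{m\}$. Note that $L'(B)\subseteq L(B_0)$. If $C$ clashes with $B_0$, we are done. Otherwise $|C\cup B_0|=m-d$, and there are two cases.

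- Suppose that some $i$ lies in $C\cap B_0$. Then $L(C)\subseteq L(C-i+m)$, and $C-i+m$ clashes with $B_0$.
- Suppose that $C\cap B_0=\emptyset$. Then $B_0\in\mathcal N\setminus\mathcal I$, so $L'(B)=L(B_0+m)$. The set $B_0+m$ clashes with $C$.

In both cases $L(C)\perp L'(B)$, which proves (5).

If $a+b=m-d$ and $a\ne b$, apply (5) to all sets of size $a$, and then to all sets of size $b$. As $x_m>1$, the function $g$ vanishes on both sizes. Only the size $h=(m-d)/2$ remains. Finally, take for $\mathcal I$ the sets containing a given $i$. This gives
$$x_m\,g(\{C:i\in C\})\le g(\{C:i\notin C\}).\tag{7}$$
Summing over $i\in[m-1]$ gives (6). ∎

Call $L$ *symmetric in $[\ell]$* if $L(S)$ depends on $S\cap[\ell]$ only through its size. This always holds for $\ell=1$.

**Lemma 4.5.** *Let $1\le\ell<m<n$. If $L$ is symmetric in $[\ell]$ but not in $[\ell+1]$, then $\ell=d+2j$ for some $j\ge0$, and $Q_j\le x_{\ell+1}x_{m+1}$.*

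*Proof.* Let $J=\{\ell+2,\dots,n\}$. Write $L(j,\epsilon,T)$ for $L(S)$ when $|S\cap[\ell]|=j$, $\epsilon=1_{\{\ell+1\in S\}}$ and $S\cap J=T$. Put $u=|J\setminus(T\cup T')|$. Choosing representatives that overlap as little as possible shows that
$$L(j,\epsilon,T)\perp L(j',\epsilon',T')\quad\text{if}\quad(\ell-j-j')_++1-\max(\epsilon,\epsilon')+u<d.\tag{8}$$

For $0\le j<\ell$, shiftedness gives $L(j+1,0,T)\subseteq L(j,1,T)$. Put
$$\gamma(j,T)=x^T\big(\dim L(j,1,T)-\dim L(j+1,0,T)\big),\qquad\gamma_j=\sum_T\gamma(j,T).$$
By assumption some $\gamma_j$ is positive.

Call $(j,T)$ and $(j',T')$ *opposite* if $j+j'=\ell-d$ and $T\cup T'=J$. Let $\mathcal I$ contain no two opposite pairs, equal or distinct. Let $\mathcal N$ consist of the pairs opposite to some member of $\mathcal I$. Modify $L$ by setting
$$L'(j+1,0,T)=L(j,1,T)\ \text{ on }\mathcal I,\qquad L'(j,1,T)=L(j+1,0,T)\ \text{ on }\mathcal N .$$

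We check that $L'$ is a system. Let $(j,T)\in\mathcal I$, and let $B$ clash with a set of class $(j+1,0,T)$. Put $b=|B\cap[\ell+1]|$ and $T'=B\cap J$. Then
$$(\ell-j-b)_++u<d.\tag{9}$$
We need $L(j,1,T)\perp L'(B)$. If $b=0$ or $b=\ell+1$, then $L'(B)=L(B)$, and (8) applies. Otherwise put $j'=b-1$, so that $L'(B)\subseteq L(j',1,T')$. By (8) and (9) we are done unless $\ell-j-j'\ge1$ and $\ell-j-j'+u=d$. Two cases remain.

- If $u\ge1$, take $i\in J\setminus(T\cup T')$. Then $L(j,1,T)\subseteq L(j,0,T+i)$, which is orthogonal to $L(j',1,T')$ by (8).
- If $u=0$, then $(j',T')\in\mathcal N\setminus\mathcal I$. So $L'(B)=L(b,0,T')$, and (8) and (9) apply.

Optimality now gives, with $E_j=e_j(\ell)$,
$$\sum_{(j,T)\in\mathcal I}E_{j+1}\gamma(j,T)\le x_{\ell+1}\sum_{(j,T)\in\mathcal N}E_j\gamma(j,T).\tag{10}$$

Take $j$ with $\gamma_j>0$ and put $j'=\ell-d-j$. Suppose that $j'\ne j$. Apply (10) to all pairs with first entry $j$. This shows that $j'\ge0$ and $\gamma_{j'}>0$. Apply it again with $j'$, multiply the two inequalities, and use (3):
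$$x_{\ell+1}^2\ge\frac{E_{j+1}E_{j'+1}}{E_jE_{j'}}>\beta(j)\beta(j'),\qquad\beta(z)=\frac{d+z}{1+z}.$$
The function $\beta$ is nonincreasing and log-convex on $[0,\infty)$. If $\ell\le m-2$, then $h\ge1$ and $j+j'\le2(h-1)$. By (6), the right side is then at least $\beta(h-1)^2\ge x_m^2$, a contradiction.

If $\ell=m-1$, one of the two indices, say $j$, is at least $h$. In this case $L$ does not depend on $T$, and (8) with $T=T'=J$ gives $L(j,1,T)=0$. This contradicts $\gamma_j>0$.

Hence $j'=j$ and $\ell=d+2j$. Take $\mathcal I=\{(j,T):m+1\notin T\}$. Every $(j,T')\in\mathcal N$ has $m+1\in T'$. Since $L$ does not depend on $m+1$, adding this element to $T$ multiplies $\gamma(j,T)$ by $x_{m+1}$. Now (10) gives $E_{j+1}\le x_{\ell+1}x_{m+1}E_j$. ∎

### 4.3. Verification of the optimum

We first treat infinite sequences of weights that are constant from the critical index on.

**Proposition 4.6.** *Let $x_1>1$ and $\ell=d+2r$, and suppose that $x_i=x$ for all $i\ge\ell$. Assume that $Q_r<x^2$, and that either $r=0$ or $Q_{r-1}>x_{\ell-1}x$. Then every system, on any $[n]$, satisfies $\nu(L)\le\nu_r\dim H$.*

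*Proof.* Applying Lemma 4.2 downward from $r-1$ and upward from $r$ gives
$$Q_j>x_{\ell-1}x\quad(j<r),\qquad Q_j<x^2\quad(j\ge r).$$
By (1), $\nu_j<\nu_r$ for every $j\ne r$.

Enlarge $n$ beyond both $\ell$ and $d+2(d-1)/(x_1-1)$. We may take $L$ to be the optimal system of Section 4.2. By (6), $m<n$. By Lemma 4.5, $L$ is symmetric in $[\min(\ell,m)]$.

Suppose first that $m\le\ell$. Any subset of $[m]$ with more than $h$ elements clashes, in $[m]$, with a set of the same size. By symmetry its space is zero. Thus $\nu(L)\le\nu_h\dim H\le\nu_r\dim H$.

We now assume that $m>\ell$ and derive a contradiction. Here $h>r$, and (6) gives $1<x\le d$. So Lemma 4.3 applies.

Call $|C\cap[\ell]|$ the *type* of an $h$-set $C\subseteq[m-1]$. Let $W_j$ be the total of $g$ over the sets of type $j$. Opposite sets of types $j$ and $j'$ satisfy $(h-j)+(h-j')\le m-1-\ell$, that is, $j+j'\ge2r+1$. Hence (5) gives
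$$x\sum_{j\le u}W_j\le\sum_{j\ge2r+1-u}W_j\qquad(0\le u\le r).\tag{11}$$

By symmetry, the sets containing $\ell$ carry the fraction $P_j$ of $W_j$. Put $z_j=P_j-1/(1+x)$. Then (7) with $i=\ell$ reads
$$\sum_jW_jz_j\le0.\tag{12}$$
The $z_j$ are nondecreasing. Also $z_{r+1}>0$, because $(1+x)P_{r+1}\ge xP_{r+1}+P_r>1$. Summation by parts and (11) give
$$\sum_{j>r}W_jz_j\ \ge\ z_{r+1}\sum_{j>r}W_j+\sum_{\delta=1}^r(z_{r+1+\delta}-z_{r+\delta})\sum_{j>r+\delta}W_j\ \ge\ x\sum_{u\le r}W_uz_{2r+1-u}.$$
Together with (12), this yields
$$\sum_{u\le r}W_u\,(xP_{2r+1-u}+P_u-1)\le0 .$$
We show below that $W_0=0$ in the exceptional case of Lemma 4.3. Granting this, the lemma forces $W_u=0$ for all $u\le r$. Then (12) forces $W_j=0$ for all $j>r$. This contradicts $g\ne0$.

It remains to treat $d=2$, $r\ge1$. Suppose that $W_0>0$. Then $h\le m-1-\ell$, which means $h\ge2r+1$.

*Case $h\ge2r+2$.* By (6), $\eta=x-1\le1/(2r+2)$. By (3) and (4), $P_r\le xr/(xr+r+2)\le1/2$. Now (2) gives
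$$(r+1)Q_r\ge r+2+\eta/2\ge(r+1)(1+\eta)^2,$$
contrary to $Q_r<x^2$.

*Case $h=2r+1$.* Work on $[m]$ and put $K=L([h])$. By shiftedness and monotonicity, $K\subseteq L(S)$ whenever $|S|\le h$. If $|S|>h$, then $L(S)\subseteq L(\{m-h,\dots,m\})$, which is orthogonal to $K$. Define
$$L'(S)=\begin{cases}(L(S)\cap K^\perp)\oplus K,&|S\cap[\ell]|\le r,\\ L(S)\cap K^\perp,&\text{otherwise.}\end{cases}$$
This is a system, and $\nu(L')-\nu(L)=(\nu_r-\nu_h)\dim K$. Optimality gives $K=0$. The $h$-sets of type at least $2r+1$ lie in $[\ell]$, so by symmetry their spaces equal $K=0$. Now (11) with $u=0$ gives $W_0=0$, again a contradiction. ∎

*Proof of Theorem 4.1.* We may assume that $L$ is monotone. Both sides of the inequality are continuous in the weights. So we may multiply all weights by $1+\varepsilon$, for a small generic $\varepsilon>0$, and assume that $x_1>1$. Since $Q_j$ is homogeneous of degree one, we may also assume that no $Q_j$ equals a product $x_ix_{i'}$.

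Extend the sequence by taking $x_{n+1}=x_{n+2}=\cdots$ very large. There is then a least $r\le t/2$ such that $Q_r<x_{\ell+1}x_{\ell+2}$, where $\ell=d+2r$. If $r\ge1$, then $Q_{r-1}>x_{\ell-1}x_\ell$.

For $x\ge x_\ell$, consider the capped weights $\min(x_i,x)$. Capping changes neither $Q_r$ nor $\nu_r$. It does not decrease $\nu(L)$, because $L$ is monotone.

If $Q_r<x_\ell^2$, cap at $x=x_\ell$. Proposition 4.6 gives $\nu(L)\le\nu_r\dim H$.

If $Q_r>x_\ell^2$, choose $x^*\in(x_\ell,x_{\ell+2})$ with $x^*\min(x_{\ell+1},x^*)=Q_r$. For the weights capped at $x^*$, (1) gives $\nu_{r+1}=\nu_r$, and Lemma 4.2 gives $Q_{r+1}<Q_r\le(x^*)^2$. For caps $x$ slightly below $x^*$, Proposition 4.6 therefore applies with $r+1$ in place of $r$. Letting $x\uparrow x^*$ gives $\nu(L)\le\nu_r\dim H$ again.

In both cases $w(L)\le R_r\dim H$. ∎

*Proof of Theorem 2.2.* For (i), let $A$ be the space of all functions $y\mapsto M(y)^{1/2}v$. Their pointwise inner products are linear combinations of entries of $M$. The function given by $v$ vanishes identically exactly when $\mathbb E[M(Y)]v=0$. Thus
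$$\dim A=\operatorname{rank}\mathbb E[M(Y)],\qquad\dim H_y=\operatorname{rank}M(y).$$
Apply Proposition 3.2 and Theorem 4.1. For (ii), use Remark 3 and Theorem 4.1 with $H=\mathbb C$. Attainment was shown in Section 2. ∎

**Corollary 4.7.** *Let $2\le t<n$ and $k=\lfloor t/2\rfloor$. The Rao bound equals $R^*$ if and only if*
$$Q_{k-1}\ge x_{d+2k-1}\,x_{d+2k}.$$
*In particular, it equals $R^*$ when all factors have two levels.*

*Proof.* Necessity follows from (1). By Lemma 4.2, once $Q_j<x_{d+2j+1}x_{d+2j+2}$ holds, it holds for all later $j$. This gives sufficiency. For two levels, $Q_j=(d+j)/(j+1)\ge1$. ∎

## 5. Large Deviations Analysis

We use the scaling of [14]. Fix distinct alphabet sizes $2\le q_1<\dots<q_\sigma$. Suppose that the proportion of columns with $q_i$ levels tends to $a_i>0$, and that $t/n\to\mu\in(0,1)$. For $v\ge1$ define
$$F(v)=\mu\log v+\sum_{i=1}^\sigma a_i\max\Big\{\log\Big(1+\frac{q_i-1}{v^2}\Big),\ \log\frac{q_i}{v}\Big\}.$$
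The first term in the maximum comes from the control problem of [14]. The second corresponds to one additional control, which leaves a column unrestricted at the cost of one unit of strength. For $v>1$, the second term is the larger exactly when $v<q_i-1$.

**Theorem 5.1.** *Under this scaling, $n^{-1}\log R^*\to\min_{v\ge1}F(v)$. The limit equals the growth rate of the Rao bound if*
$$\mu\le\mu_c:=2\sum_{i=1}^\sigma a_i\,\frac{q_i-1}{(q_\sigma-1)^2+q_i-1},$$
*and it is strictly larger if $\mu>\mu_c$.*

*Proof.* For $v\ge1$ and $\ell=d+2r$,
$$R_r\le v^{2r}\prod_{i\le\ell}\Big(1+\frac{x_i}{v^2}\Big)\prod_{i>\ell}s_i=v^t\prod_{i\le\ell}\Big(1+\frac{x_i}{v^2}\Big)\prod_{i>\ell}\frac{s_i}{v}.$$
This gives the upper bound.

As a function of $\log v$, $F$ is convex, tends to infinity, and has right derivative $\mu-1<0$ at $v=1$. So it has a minimizer $v>1$. Put $\theta_i=(q_i-1)/(v^2+q_i-1)$. The subgradient condition gives numbers $\phi_i\in[0,1]$ with
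$$\mu=\sum_ia_i\big(\phi_i+2\theta_i(1-\phi_i)\big),$$
where $\phi_i=1$ if $q_i-1>v$ and $\phi_i=0$ if $q_i-1<v$.

Leave a fraction $\phi_i$ of the columns with $q_i$ levels unrestricted. Consider the sets that contain a fraction $\theta_i$ of the remaining such columns, for every $i$. After the counts are changed by $o(n)$, any two of these sets have a union of size at most $t$. By Theorem 4.1 their total weight is at most $R^*$. With $\mathsf H$ the binary entropy function,
$$\mathsf H(\theta_i)+\theta_i\log(q_i-1)=\log\Big(1+\frac{q_i-1}{v^2}\Big)+2\theta_i\log v .\tag{13}$$
Stirling's formula and (13) show that this weight is $e^{nF(v)+o(n)}$, which proves the lower bound.

Let $F_0$ be $F$ with only the first term of each maximum. It is strictly convex in $\log v$, and its minimizer $v_0>1$ solves $2\sum_ia_i\theta_i=\mu$. By [14] and (13), the Rao rate is $F_0(v_0)$. Since $F\ge F_0$, the two rates agree exactly when $F(v_0)=F_0(v_0)$. This means $v_0\ge q_\sigma-1$, which is equivalent to $\mu\le\mu_c$. ∎

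## 6. Numerical Results

The recursion $e_j(\ell)=e_j(\ell-1)+x_\ell e_{j-1}(\ell-1)$ yields all the $R_r$ in $O(nt)$ arithmetic operations. Computing $R^*$ therefore costs no more, in order of magnitude, than computing the Rao bound as in [14].

**Example 1.** The first example of [14] has twenty columns each with $5,7,10$ and $13$ levels, and $t=4$. Here
$$R_0=28561,\qquad R_1=100893,\qquad R_2=190051.$$
No positive semidefinite choice in Proposition 2.1 improves on the Rao bound $190051$.

**Example 2.** The second example of [14] has twenty columns each with $21,\dots,60$ levels, and $t=20$. By (2), $10\,Q_9\le x_1+\dots+x_{798}=31482$. Thus $Q_9<59^2$, and by Corollary 4.7 the Rao bound is not optimal.

**Example 3.** Take six columns with three levels, two columns with seven levels, and $t=4$. Then $R_0=441$, $R_1=637$ and $R_2=265$. The optimum occurs at an interior value of $r$ and is more than twice the Rao bound.

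**A comparison.** The growth rates plotted in [14] are for $2,4,8$ and $16$ levels in equal proportions. For these parameters $\mu_c\approx0.055$. At $\mu=1/2$ the Rao rate is about $1.007$. The function $F$ is minimized at $v=7$, and the optimal rate is about $1.233$.

## References

[1] R. Ahlswede and L. H. Khachatrian. The complete intersection theorem for systems of finite sets. *European J. Combin.* 18 (1997).

[2] R. Ahlswede and L. H. Khachatrian. The diametric theorem in Hamming spaces: optimal anticodes. *Adv. in Appl. Math.* 20 (1998).

[3] R. Ahlswede and L. H. Khachatrian. A pushing-pulling method: new proofs of intersection theorems. *Combinatorica* 19 (1999).

[4] P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.* 10 (1973).

[5] Y. Filmus. The weighted complete intersection theorem. *J. Combin. Theory Ser. A* 151 (2017).

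[6] P. Frankl and N. Tokushige. The Erdős–Ko–Rado theorem for integer sequences. *Combinatorica* 19 (1999).

[7] A. S. Hedayat, N. J. A. Sloane and J. Stufken. *Orthogonal Arrays: Theory and Applications.* Springer, 1999.

[8] H. Huang, O. Klurman and C. Pohoata. On subsets of the hypercube with prescribed Hamming distances. *J. Combin. Theory Ser. A* 171 (2020).

[10] D. J. Kleitman. On a combinatorial conjecture of Erdős. *J. Combin. Theory* 1 (1966).

[13] D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory* 61 (2015).

[14] F. Özbudak and A. D. Sezer. Approximation of bounds on mixed level orthogonal arrays. arXiv:0903.3438; *Adv. in Appl. Probab.* 43 (2011), 399–421.

[15] J. Pach and G. Tardos. Cross-intersecting families of vectors. arXiv:1405.2805.

[16] C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. Roy. Statist. Soc.* 9 (1947).

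[17] D. E. Roberson. *Variations on a Theme: Graph Homomorphisms.* PhD thesis, University of Waterloo, 2013.

[18] A. Scott and E. Wilmer. Combinatorics in the exterior algebra and the Bollobás two families theorem. *J. London Math. Soc.* 104 (2021).

[19] P. Wocjan and C. Elphick. An inertial upper bound for the quantum independence number of a graph. Preprint, 2018.

[20] R. Woodroofe. An algebraic groups perspective on Erdős–Ko–Rado. *Linear Multilinear Algebra* 70 (2022).

[21] Y. Wu and L. Feng. The Suda–Tanaka–Tokushige conjecture for $\mathbf p$-biased intersecting families. arXiv:2606.26521.
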